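# Recovering the adjacency matrix of a time-varying coefficient spatial autoregressive panel data model without instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the spatial autoregressive panel data model with fixed effects and a time-varying spatial lag coefficient when the adjacency matrix is unknown and no instrument is available. The covariates may be endogenous or absent, and the errors may be arbitrarily correlated across units. We show that time variation in the lag coefficient can replace both instruments and knowledge of the network. A minimum residual estimator recovers every link among $N$ units, and consistently estimates the weights and the lag coefficient function, from $\exp(C\sqrt{\log N})$ periods. The networks covered have bounded degree and include the Rook and Queen lattices with unknown positions. From $\exp(o(\sqrt{\log N}))$ periods, no estimator can recover even a fixed fraction of the links. More generally, we determine the order of the logarithm of the required panel length in terms of a combinatorial property of the network. Without sparsity, a generic network is identified by the mean outcomes of $N+2$ periods.

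## 1. Introduction

Spatial autoregressive (SAR) panel data models measure how the outcome of one unit responds to the outcomes of others. Recent work lets these models change over time. Liang *et al.* (2022) allowed time-varying regression coefficients, and Chang *et al.* (2024) allowed the spatial lag coefficient to vary as well. Tian, Wei and Wu (2024) treated the partially linear case, in which some regression coefficients are constant. All three models have the form

$$
y_t=\rho(\tau_t)Wy_t+X_t\beta(\tau_t)+\alpha+\varepsilon_t,\qquad \tau_t=t/T,\quad t=1,\dots,T. \tag{1}
$$

Here $y_t\in\mathbb R^N$ is the response, $X_t$ is an $N\times p$ matrix of covariates, and $\alpha$ is the vector of fixed effects. The adjacency matrix $W=(w_{ij})$ is nonnegative and row-standardized, with zero diagonal.

These papers take $W$ as known and $X_t$ as exogenous. Tian *et al.* (2024) single out the choice of instruments as a central difficulty and, following Kelejian and Prucha (1998), use spatial lags of the covariates. Both premises have long been questioned (Manski 1993; Gibbons and Overman 2012). In a study of provincial carbon emissions, for example, the relevant neighbors need not be geographical, output is hardly exogenous, and shocks are correlated across provinces.

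Existing methods for an unknown $W$ use one of two kinds of information. The first is exogenous covariates or external instruments, as in Lam and Souza (2020), Lewbel *et al.* (2023), Kripfganz and Sarafidis (2026) and, closest to this paper, de Paula *et al.* (2025). The second is a restriction on the error covariance, as in Bhattacharjee and Jensen-Butler (2013) and Rothenhäusler *et al.* (2015). If $\rho$ is constant and neither kind is available, $W$ is not identified.

We show that neither is needed when $\rho$ varies. Our starting point is the first-stage regression of Tian *et al.* (2024), which gives $Wy_t$ a time-invariant individual effect. Under Model (1) that effect is in fact $W(I-\rho(\tau_t)W)^{-1}\alpha$. It moves over time, and its movement determines both $W$ and $\rho(\cdot)$. Our main result is that the number $T^*$ of periods needed to recover a bounded-degree network satisfies

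$$
\log T^*\asymp\sqrt{\log N}+\frac{\log N}{L}, \tag{2}
$$

where $L$, the *reach* defined in Section 3, exceeds a constant. For lattices the second term is negligible. The required panel length then grows more slowly than every power of $N$, but faster than every power of $\log N$. We know of no earlier recovery result for this model that dispenses with both exogenous variables and covariance restrictions.

Several ideas have precedents. Rigobon (2003) and Magnusson and Mavroeidis (2014) use instability in one part of a model to identify a stable part. Identification of a linear system from one trajectory is studied by Stanhope *et al.* (2014), and from one random input by Boullé *et al.* (2026). In those problems the point at which the system is evaluated is known. Here that point is $\rho(\tau_t)$, and its being unknown is the main difficulty. The proofs also use stable extrapolation of analytic functions (see Demanet and Townsend 2019) and an information count akin to that in shotgun assembly of graphs (Mossel and Ross 2019).

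Section 2 gives the identification argument and the estimator. Section 3 states the upper and lower bounds behind (2). Section 4 verifies the network condition for common adjacency matrices, and Section 5 concludes.

## 2. The minimum residual estimation

Denote $R(z)=(I-zW)^{-1}=\sum_{k\ge0}z^kW^k$ for $|z|<1$. A *link* is a pair $(i,j)$ with $w_{ij}>0$.

### 2.1 Identification through the fixed effects

Suppose first that there are no covariates and that $\alpha$ is nonrandom. With $\rho_t=\rho(\tau_t)$, Model (1) gives

$$
m_t:=Ey_t=R(\rho_t)\alpha=\alpha+\rho_tW\alpha+\rho_t^2W^2\alpha+\cdots.
$$

If $\rho_t\equiv\rho$, any other matrix $V$ and coefficient $\phi$ generate the same data, with fixed effects $(I-\phi V)R(\rho)\alpha$ and errors $(I-\phi V)R(\rho)\varepsilon_t$. If $\rho_t$ varies, the new fixed effects must also be constant over time. This requirement is very restrictive.

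**Proposition 2.1.** *Let $W$ be nonnegative and row-standardized with zero diagonal. Suppose that $W\alpha,\dots,W^N\alpha$ are linearly independent, and that $\rho_t\in(-1,1)$ takes at least $N+2$ distinct values. Let $V$ be nonnegative and row-standardized with zero diagonal, and suppose that*

$$
m_t=\phi_tVm_t+a,\qquad |\phi_t|<1,\qquad t=1,\dots,T.
$$

*Then $V=W$, $a=\alpha$, and $\phi_t=\rho_t$ for all $t$.*

The independence condition says that a polynomial in $(W,\alpha)$ is nonzero. It holds for a directed cycle with $\alpha=(1,0,\dots,0)^\top$, and therefore for almost every $(W,\alpha)$.

### 2.2 Joint estimation of the adjacency matrix and the coefficients

For an integer $d\ge2$, let $\mathcal W$ be the set of nonnegative row-standardized matrices with zero diagonal, with all nonzero entries at least $1/d$, and with at most $d$ nonzero entries in each column. It contains the row-standardized adjacency matrix of every graph whose degrees lie between $1$ and $d$.

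Put $M=\lfloor\min(N,T)^{1/3}\rfloor$. For $l=1,\dots,M$, let $\bar y_l$ and $\bar X_l$ be the averages of $y_t$ and $X_t$ over the block $(l-1)/M<\tau_t\le l/M$. Given a bound $B$, let $(\hat W,\hat\phi,\hat b,\hat\alpha)$ minimize

$$
\max_{l\le M}\big\|(I-\phi_lV)\bar y_l-\bar X_lb_l-a\big\|_\infty \tag{3}
$$

over $V\in\mathcal W$, $|\phi_l|\le1$, $\|b_l\|_\infty\le B$ and $\|a\|_\infty\le B$. We call such values *admissible*. They form a compact set, so a minimizer exists. Set $\hat\rho(\tau)=\hat\phi_l$ and $\hat\beta(\tau)=\hat b_l$ on the $l$th block.

## 3. Asymptotic properties

Let $\operatorname{dist}(i,j)$ be the length of a shortest directed path of links from $i$ to $j$, and $\infty$ if there is none. We say that $W$ has **reach $L$** if, for every set $S$ of units with $1\le|S|\le2d$, there are $j_0\in S$ and units $j_1,\dots,j_L$ such that

$$
\operatorname{dist}(j_0,j_k)=k,\qquad \operatorname{dist}(j,j_k)>k\ \text{ for all } j\in S\setminus\{j_0\},\qquad k=1,\dots,L. \tag{4}
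$$

Thus some member of each small set can walk $L$ steps while staying ahead of the other members. Relabelling the units preserves this property.

Fix $d\ge2$, $p\ge0$, $B\ge2$, $\bar\rho\in(0,1)$ and $\omega\in(0,2\bar\rho]$. Unless stated otherwise, all constants depend only on these five numbers.

**Assumption 1.** The matrix $W$ is nonrandom, belongs to $\mathcal W$ and has reach $L$.

**Assumption 2.** The function $\rho$ and the components of $\beta$ are $B$-Lipschitz on $[0,1]$. Moreover, $|\rho|\le\bar\rho$, $\|\beta\|_\infty\le B$ and $\max\rho-\min\rho\ge\omega$.

**Assumption 3.** The $\alpha_i$ are independent, satisfy $|\alpha_i|\le B$, and have densities bounded by $B$.

**Assumption 4.** $X_t=\mu(\tau_t)+U_t$, where the entries of $\mu(\cdot)$ are nonrandom, $B$-Lipschitz and bounded by $B$. For all $\tau,\tau'$, the orthogonal projection onto the column space of $(\mu(\tau),\mu(\tau'))$ has diagonal entries at most $B/N$.

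**Assumption 5.** Let $u_t$ denote $\varepsilon_t$ or a given column of $U_t$. For every interval $J$ of periods, all nonrandom vectors $c_t$ with $\|c_t\|_1\le1$, and all $r\ge2$,

$$
\Big(E\Big|\sum_{t\in J}c_t^\top u_t\Big|^r\Big)^{1/r}\le Br^B|J|^{1/2}.
$$

Assumption 3 says that the fixed effects are generic. Their distributions may differ across units and may depend on $W$ and $\mu$. Some such condition is needed, since constant fixed effects carry no information about $W$. Assumption 4 is a leverage condition. It holds, for instance, for an intercept together with mean-zero covariates.

Assumption 5 restricts only tails and dependence over time. By Burkholder's inequality it holds for martingale differences with uniformly subexponential entries, and hence for their absolutely summable moving averages. Cross-sectional dependence is unrestricted, so common factors and changing covariances are allowed. No independence among $U_t$, $\varepsilon_t$ and $\alpha$ is assumed.

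**Theorem 3.1.** *There are constants $K_0,C_0,N_0$ with the following property. Let Assumptions 1–5 hold, let $N\ge N_0$, and let $K$ be an integer such that*

$$
K_0\le K\le\min\{L/4,\sqrt{\log N}\},\qquad T\ge N^{C_0/K}.
$$

*Then, with probability at least $1-2/N$, the matrices $\hat W$ and $W$ have the same links, and each of*

$$
\max_{i,j}|\hat w_{ij}-w_{ij}|,\qquad \sup_{0<\tau\le1}|\hat\rho(\tau)-\rho(\tau)|,\qquad \sup_{0<\tau\le1}\big\|\mu(\tau)\{\hat\beta(\tau)-\beta(\tau)\}+\hat\alpha-\alpha\big\|_\infty
$$

*is at most $N^{-1/K}$. Given $K$ and the five constants, the links can also be found from the block averages, with the same probability, in a number of operations polynomial in $N$.*

The estimator (3) uses neither $K$ nor $L$. If $W$ is a row-standardized 0–1 matrix, its links determine it. Any procedure for known $W$, including the estimator and test of Tian *et al.* (2024), can then be run on the recovered matrix. It agrees with its known-$W$ version with probability at least $1-2/N$.

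**Theorem 3.2.** *Let $W$ be a uniformly random relabelling of a matrix $W_0\in\mathcal W$, and let $\rho$ satisfy Assumption 2. Let $X_t=0$, let the $\alpha_i$ be uniform on $[-1,1]$, and let $\varepsilon_t=(I-\rho(\tau_t)W)\xi_t$ with $\xi_t\sim N(0,I)$. The relabelling, the $\alpha_i$ and the $\xi_t$ are independent. Let $\tilde W$ be any estimator with at most $dN$ links. It may use $W_0$, $\rho$ and $\alpha$. Fix $\theta\in(0,1)$. For $N$ large enough, depending also on $\theta$, the following hold for all $T$.*

*(i) For every $W_0\in\mathcal W$,*

$$
P(\tilde W\text{ and }W\text{ share at least }\theta N\text{ links})\le\frac{C\log^2(T+1)}{\theta\log N}.
$$

*(ii) For every $1\le L\le\sqrt{\log N}$, there is a $W_0\in\mathcal W$ with reach $L$ for which this probability is at most $CL\log(T+1)/(\theta\log N)$.*

Let $T^*(N,L)$ be the least $T$ for which some estimator finds the exact set of links with probability at least $1/2$ in every model satisfying Assumptions 1–5.

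**Corollary 3.3.** *Let $N$ be large and $L\ge4K_0$, and suppose that some member of $\mathcal W$ has reach $L$. Then*

$$
c\Big(\sqrt{\log N}+\frac{\log N}{L}\Big)\le\log T^*(N,L)\le C\Big(\sqrt{\log N}+\frac{\log N}{L}\Big).
$$

The square root has a simple explanation. Without covariates, the mean outcome of a unit is an analytic function of $\rho$. A panel of length $T$ reveals about $\log T$ of its coefficients, each to about $\log T$ digits. Naming a neighbor takes $\log N$ digits. The proofs are in the Appendix.

## 4. The Rook, Queen and other adjacency matrices

**Proposition 4.1.** *A matrix $W\in\mathcal W$ has reach $L$ if its links form any of the following graphs:*

*(i) the Rook or Queen graph on a square grid with $\sqrt N>(4d+2)L$;*

*(ii) an undirected graph with minimum degree at least two and girth greater than $8dL+1$;*

*(iii) a disjoint union of directed cycles, each of length at least $2d(L+1)$.*

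Case (i) covers the two designs used by Tian *et al.* (2024). Suppose that the units occupy unknown positions on such a grid. By Theorem 3.1, $\exp(C\sqrt{\log N})$ periods suffice to find all neighbors, without knowing that the network is a grid. By Theorem 3.2, $\exp(c\sqrt{\log N})$ periods do not suffice, even if the grid shape, the fixed effects and $\rho(\cdot)$ are known.

## 5. Conclusion

A time-varying spatial lag coefficient makes the fixed effects informative about the network. This information identifies the adjacency matrix and the lag coefficient without instruments or covariance restrictions, and Corollary 3.3 gives the panel length needed to use it.

The identifying restrictions are that $\alpha$ and $W$ are constant over time and that the errors average to zero. The threshold is sharp up to the constant in the exponent. Our constants are large, so the results do not establish good performance in small samples. We also do not claim that the error bound for $\hat\rho$ is optimal.

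## Appendix. Proof of the main results

Write $s_k(F)$ for the $k$th largest singular value of $F$, $e_i$ for the $i$th coordinate vector, and $w_i=W^\top e_i$. For vectors, $O(\cdot)$ refers to the maximum norm. We use two standard facts. Deleting rows or columns cannot increase $s_k$, and $s_{j+k-1}(F+G)\le s_j(F)+s_k(G)$.

The four lemmas are stated under the conditions of Theorem 3.1. Put $\delta=N^{-1/K}$. Then

$$
\delta^K=1/N,\qquad \delta\le e^{-\sqrt{\log N}}\le e^{-K}.
$$

In particular, any constant times a fixed power of $\log N$ is at most $1/\delta$ for large $N$. Call a vector *sparse* if it has at most $2d$ nonzero entries.

**Lemma 1.** *Let $G(x)$ have rows $x^\top W^k$, $0\le k<4K$. For sparse $x$, we have $s_{2K}(G(x))\ge e^{-CK}\|x\|_\infty$.*

**Proof.** Since $\|x^\top W^k\|_1\le\|x\|_1$, we have $s_1(G(x))\le\Gamma\|x\|_\infty$ with $\Gamma=4d\sqrt K$. Normalize $\|x\|_\infty=1$.

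Suppose first that all nonzero entries of $x$ have modulus at least $\eta$. Apply (4) to the support of $x$. The entry $(x^\top W^k)_{j_l}$ vanishes for $k<l$. For $k=l$ it equals $x_{j_0}(W^l)_{j_0j_l}$, which has modulus at least $\eta d^{-l}$. So the columns $j_0,\dots,j_{4K-1}$ form a triangular matrix whose determinant has modulus at least $\eta^{4K}d^{-8K^2}$. That modulus is at most $\{\Gamma s_{2K}(G(x))\}^{2K}$. Hence

$$
s_{2K}(G(x))\ge\eta^2d^{-4K}/\Gamma. \tag{A.1}
$$

For general $x$, put $\vartheta=d^{-4K}/(2\Gamma^2)$, $\eta_0=1$ and $\eta_{r+1}=\vartheta\eta_r^2$. At most $2d-1$ nonzero entries have modulus below one. So some interval $[\eta_{r+1},\eta_r)$ with $0\le r<2d$ contains no $|x_j|$. Apply (A.1) to the entries of modulus at least $\eta_r$, and treat the others as a perturbation. This gives

$$
s_{2K}(G(x))\ge\eta_r^2d^{-4K}/\Gamma-\Gamma\eta_{r+1}=\Gamma\eta_{r+1}\ge\vartheta^{4^d-1}\ge e^{-CK}.\qquad\square
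$$

**Lemma 2.** *There are positive integers $c_1,c_2$ such that the following holds with $n=c_1K$. If $z_1<\dots<z_n$ lie in $[-\bar\rho,\bar\rho]$ and are at least $\omega/(4n)$ apart, then for every sparse $x$ the matrix with rows $x^\top R(z_l)$ satisfies $s_{2K}\ge2\delta^{c_2}\|x\|_\infty$.*

**Proof.** Let $\|x\|_\infty=1$. By Lemma 1, there is a subspace of dimension $2K$ whose unit vectors $u$ satisfy $\|G(x)u\|_2\ge e^{-CK}$. For such $u$, put $f(z)=x^\top R(z)u$. The Taylor coefficients of $f$ are bounded by $2d$, and the first $4K$ of them form $G(x)u$. Cauchy's estimate gives

$$
\max_{|z|\le\bar\rho}|f(z)|\ge e^{-C'K}. \tag{A.2}
$$

Let $r=(1+\bar\rho)/2$ and

$$
\Psi(z)=\prod_{l=1}^n\frac{r(z-z_l)}{r^2-z_lz}.
$$

Each factor has modulus one on $|z|=r$. On $|z|\le\bar\rho$ it has modulus at most some $q<1$ depending only on $\bar\rho$. The separation of the nodes gives

$$
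|\Psi'(z_l)|\ge2^{-n}\Big(\frac{\omega}{4n}\Big)^{n-1}(l-1)!\,(n-l)!\ge c^n.
$$

By the residue theorem,

$$
f(z)=\sum_{l=1}^n\frac{f(z_l)\Psi(z)}{\Psi'(z_l)(z-z_l)}+\frac{\Psi(z)}{2\pi\mathrm i}\oint_{|s|=r}\frac{f(s)\,ds}{\Psi(s)(s-z)}.
$$

Therefore $\max_{|z|\le\bar\rho}|f|\le C^n\max_l|f(z_l)|+Cq^n$, with constants independent of $n$. Choose $c_1$ so that $Cq^{c_1K}\le e^{-C'K}/2$ for all $K\ge1$. Then (A.2) gives $\max_l|f(z_l)|\ge e^{-C''K}\ge2\delta^{c_2}$ for a suitable $c_2$. This holds for every unit vector of the subspace. $\square$

**Lemma 3.** *Let $F$ be a nonrandom $2n\times N$ matrix with $s_K(F)\ge\eta$. For every nonrandom $h$ and every $r>0$,*

$$
P(\|F\alpha-h\|_\infty\le r)\le\{r/(\eta\delta)\}^K.
$$

**Proof.** We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a random vector has independent coordinates with densities bounded by $B$, its orthogonal projection onto any $K$-dimensional subspace has density at most $(CB)^K$, with $C$ absolute. The event in question confines the coordinate of $\alpha$ along each of the first $K$ right singular vectors of $F$ to an interval of length at most $2\sqrt{2n}\,r/\eta$. Finally, $2CB\sqrt{2n}\le1/\delta$. $\square$

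From now on, set

$$
A=2(3c_2+d+12),\qquad\gamma=\delta^A,\qquad\zeta=\sqrt\gamma\,\delta^{-2c_2-1}=\delta^{c_2+d+11}.
$$

The constant $K_0$ is chosen after $A$, and $N_0$ is chosen last. Let $m(\tau)=R(\rho(\tau))\{\mu(\tau)\beta(\tau)+\alpha\}$. This function is bounded and Lipschitz in the maximum norm, with nonrandom constants.

**Lemma 4.** *Fix $2n$ times at which the values $z_1,\dots,z_{2n}$ of $\rho$ are at least $\omega/(4n)$ apart. Let $m_l,\mu_l,\beta_l$ be the values of $m,\mu,\beta$ at these times. With probability at least $1-N^{-2}$, every admissible $(V,\phi,b,a)$ such that*

$$
\max_{l\le2n}\|(I-\phi_lV)m_l-\mu_lb_l-a\|_\infty\le\gamma \tag{A.3}
$$

*satisfies*

$$
\max_{i,j}|v_{ij}-w_{ij}|+\max_l|\phi_l-z_l|+\max_l\|\mu_l(b_l-\beta_l)+a-\alpha\|_\infty\le C\delta^2.
$$

**Proof.** We first show that most rows cannot fit by chance. Those rows determine $\phi$, and the remaining rows then follow.

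*Step 0: discretization and truncation.* A *weight vector* is a probability vector whose nonzero entries are at least $1/d$. Fix nets of mesh $\gamma\delta$ for the bounded scalar ranges used below, and for the weight vectors with each given support. Rounding to these nets keeps $V$ in $\mathcal W$ and changes the residuals by $o(\gamma)$. It therefore suffices to treat net points satisfying (A.3) with $3\gamma/2$ in place of $\gamma$.

We have $1/(\gamma\delta)=N^{(A+1)/K}$. For large $K_0$, there are thus at most $N^{d+2}$ triples $(i,v,a_0)$ consisting of a unit, a net weight vector and a net scalar. Since $n=c_1K$, the vector $\nu=(\phi_l,b_l)_{l\le2n}$ takes at most $N^C$ values.

Let $H$ be the least integer with $\bar\rho^H\le(1-\bar\rho)\gamma\delta$, and put $\tilde R_l=\sum_{k<H}z_l^kW^k$. The absolute row sums of $R(z_l)-\tilde R_l$ are at most $\gamma\delta$. So Lemma 2 holds for $\tilde R_l$ at any $n$ of the nodes, with lower bound $\delta^{c_2}\|x\|_\infty$.

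Given $\nu$, let $F(i,v)$ be the matrix with rows $(e_i-\phi_lv)^\top\tilde R_l$. Let $h(i,v)$ have entries

$$
e_i^\top\mu_lb_l-(e_i-\phi_lv)^\top R(z_l)\mu_l\beta_l.
$$

Both are nonrandom. Say that $(i,v,a_0)$ *fits* if

$$
\|F(i,v)\alpha-h(i,v)-a_0\mathbf 1\|_\infty\le2\gamma.
$$

For any candidate under consideration, all the triples $(i,v_i,a_i)$ fit, where $v_i=V^\top e_i$.

The *footprint* of $(i,v)$ is the set of units at distance less than $H$ from $\{i\}\cup\operatorname{supp}v$. The vector $F(i,v)\alpha$ depends only on the fixed effects in the footprint. Put $D=(d+1)d^H$. A footprint has at most $D$ elements. For any $V\in\mathcal W$, the column bounds show that each unit lies in at most $D$ of the footprints of the pairs $(i,v_i)$. Since $H\le C\log N/K$, we have $D\le N^{1/10}$ for large $K_0$.

*Step 1: few fitting rows have high rank.* Call $(i,v)$ *regular* if $s_K(F(i,v))\ge\sqrt\gamma$, and *degenerate* otherwise. This classification depends on $\nu$ but not on $\alpha$.

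By Lemma 3, a regular triple fits with probability at most $(2\sqrt\gamma/\delta)^K\le N^{2-A/2}$. For fixed $\nu$, these probabilities sum to at most $N^{d+4-A/2}\le1/N$. Triples with disjoint footprints fit independently. So, with $k=\lceil\sqrt N\rceil$, the probability that some $\nu$ admits $k$ fitting regular triples with pairwise disjoint footprints is at most $N^{C-k}$. Exclude this event.

Each footprint of a candidate meets at most $D^2$ of its footprints. By greedy selection, every candidate then has at most $kD^2\le\kappa N$ regular rows, where $\kappa=1/(8B)$.

*Step 2: degenerate rows are almost unique.* We claim that

$$
(i,v)\text{ and }(i,v^*)\text{ degenerate}\quad\Longrightarrow\quad\|v-v^*\|_\infty\le2\zeta. \tag{A.4}
$$

Suppose that $|\phi_l|<\delta^{c_2+1}$ for $n$ indices. The corresponding rows of $F(i,v)$ differ from the rows $e_i^\top\tilde R_l$ by a matrix of norm at most $\delta^{c_2}/2$. Lemma 2 then gives $s_K(F(i,v))\ge\delta^{c_2}/2\ge\sqrt\gamma$, so no pair is degenerate.

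Otherwise $|\phi_l|\ge\delta^{c_2+1}$ for $n$ indices. The matrix $F(i,v^*)-F(i,v)$ has rows $\phi_l(v-v^*)^\top\tilde R_l$, and $v-v^*$ is sparse. Hence

$$
\delta^{2c_2+1}\|v-v^*\|_\infty\le s_{2K}\big(F(i,v^*)-F(i,v)\big)\le2\sqrt\gamma.
$$

This proves (A.4).

*Step 3: most rows fit for a nonrandom reason.* For each $\nu$, fix a nonrandom $V^*\in\mathcal W$ with at most $\kappa N$ regular rows, if one exists. By Step 1, one exists whenever $\nu$ belongs to a candidate.

For such a candidate, all but $2\kappa N$ rows are degenerate in both $V$ and $V^*$. For these rows, (A.4) and the fit of $(i,v_i,a_i)$ imply the event

$$
E_i:\quad\text{the entries of }F(i,v_i^*)\alpha-h(i,v_i^*)\text{ differ from each other by at most }C_1\zeta,
$$

where $C_1$ is a constant.

Let $\Delta_i$ be the largest distance, in the maximum norm, between two rows of $F(i,v_i^*)$. If $\Delta_i\ge2BC_1\zeta/\kappa$, conditioning on all but one suitable coordinate of $\alpha$ gives $P(E_i)\le\kappa$. Let $Z$ count the indices of this kind for which $E_i$ occurs. Then $EZ\le\kappa N$, and changing one $\alpha_j$ changes $Z$ by at most $D$. The bounded differences inequality gives

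$$
P(Z>2\kappa N)\le\exp(-2\kappa^2N/D^2).
$$

Exclude this event for every $\nu$. All but $4\kappa N$ rows of every candidate now satisfy both $v_i=v_i^*+O(\zeta)$ and $\Delta_i=O(\zeta)$. Call these rows *good*. For a good row, the rows of $F(i,v_i)$ agree with each other up to $O(\zeta)$.

*Step 4: good rows are correct and determine the lag coefficient.* Let $i$ be good and put $v=v_i$. There is a vector $u$ with $(e_i-\phi_lv)^\top\tilde R_l=u^\top+O(\zeta)$ for all $l$. Multiply on the right by $I-z_lW$. Since the column sums of $W$ are at most $d$,

$$
e_i-\phi_lv=u-z_lW^\top u+O(\zeta).
$$

A coordinate in the support of $v$ shows that $\phi_l=\theta_0+\theta_1z_l+O(\zeta)$ for some scalars $\theta_0,\theta_1$. Thus

$$
(e_i-\theta_0v-u)+z_l(W^\top u-\theta_1v)=O(\zeta).
$$

The $z_l$ span an interval of length at least $\omega/4$, so both brackets are $O(\zeta)$. Consequently

$$
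W^\top(e_i-\theta_0v)=\theta_1v+O(\zeta). \tag{A.5}
$$

Apply (4) to $S=\{i\}\cup\operatorname{supp}v$. Then $j_1\notin S$, and $j_0$ is the only member of $S$ linked to $j_1$. Coordinate $j_1$ of (A.5) gives $(e_i-\theta_0v)_{j_0}=O(\zeta)$. The $i$th entry of $e_i-\theta_0v$ equals one, because $V$ has zero diagonal. So $j_0\in\operatorname{supp}v$, and $\theta_0=O(\zeta)$.

Now (A.5) reads $w_i=\theta_1v+O(\zeta)$. Summing over the at most $2d$ coordinates in the two supports gives $\theta_1=1+O(\zeta)$. Since good rows exist, we conclude that

$$
\phi_l=z_l+O(\zeta)\ \text{ for all }l,\qquad v_i=w_i+O(\zeta)\ \text{ for all good }i. \tag{A.6}
$$

*Step 5: all rows are correct.* Put $g_l=\mu_l(\beta_l-b_l)+\alpha-a$. The residual in (A.3) equals $g_l+(z_lW-\phi_lV)m_l$. By (A.6),

$$
g_l+z_l(W-V)m_l=O(\zeta), \tag{A.7}
$$

and the good coordinates of $g_l$ are $O(\zeta)$. The vector $g=g_l-g_1$ lies in the column space of $(\mu_l,\mu_1)$. Assumption 4 gives

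$$
\|g\|_\infty^2\le\frac BN\|g\|_2^2\le C\zeta^2+4\kappa B\|g\|_\infty^2=C\zeta^2+\tfrac12\|g\|_\infty^2.
$$

So $g=O(\zeta)$. By (A.7), for every $i$ the choice $v=v_i$ satisfies

$$
\max_l\big|z_l(w_i-v)^\top m_l-z_1(w_i-v)^\top m_1\big|\le\zeta/\delta. \tag{A.8}
$$

This condition does not involve $\nu$. Fix $i$ and a net weight vector $v$ with $\|v-w_i\|_\infty\ge\delta^2$. All but at most one of the $z_l$ have modulus at least $\omega/(8n)\ge\delta$. By Lemma 2, the matrix with rows $z_l(w_i-v)^\top R(z_l)$ has $s_K\ge\delta^{c_2+3}$.

Round the bounded number $z_1(w_i-v)^\top m_1$ to the scalar net, and apply Lemma 3 to each resulting triple. The probability that (A.8) holds for any such $(i,v)$ is at most

$$
N^{d+2}\big(2\zeta\delta^{-c_2-5}\big)^K\le N^{d+2}\delta^{(d+5)K}=N^{-3}.
$$

Outside this event, $\|v_i-w_i\|_\infty<\delta^2$ for all $i$, and (A.7) gives $g_l=O(\delta^2)$.

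The excluded events have total probability at most

$$
N^{-3}+N^C\{N^{-\sqrt N}+\exp(-2\kappa^2N^{4/5})\}\le N^{-2}.\qquad\square
$$

**Proof of Theorem 3.1.** Take $C_0=3(A+1)$ and $K_0\ge C_0$. Then $T_0=\min(N,T)$ satisfies $T_0^{-1/3}\le\gamma\delta$. We have

$$
y_t=m(\tau_t)+R(\rho(\tau_t))\{U_t\beta(\tau_t)+\varepsilon_t\}.
$$

The absolute row sums of $R(\rho(\tau_t))$ are at most $1/(1-\bar\rho)$, and each block has at least $T_0^{2/3}/2$ periods. Apply Assumption 5 and Markov's inequality, with $r=3\log N$, to the $(p+1)NM$ entries of the block averages. With probability at least $1-1/N$, all entries of $\bar y_l-m(l/M)$ and $\bar X_l-\mu(l/M)$ are bounded by

$$
C(\log N)^BT_0^{-1/3}=o(\gamma).
$$

On this event, replacing $(\bar y_l,\bar X_l)$ by $(m(l/M),\mu(l/M))$ changes every admissible residual by $o(\gamma)$, uniformly. The new residuals vanish at the true parameters. They are therefore at most $\gamma$ at any minimizer of (3).

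Fix a block $l$. The range of $\rho$ contains $2n$ consecutive points of $\rho(l/M)+\{\omega/(2n)\}\mathbb Z$, including $\rho(l/M)$. Each is within $B/M\le\omega/(8n)$ of some $\rho(l'/M)$. So $l/M$ belongs to a family of block endpoints to which Lemma 4 applies. The $M$ families have total failure probability at most $1/N$.

Lemma 4 and Lipschitz continuity now bound the three errors by $C\delta^2+C/M\le\delta$. The links agree because all nonzero entries of $W$ and $\hat W$ are at least $1/d$.

For the last assertion, keep $O(K)$ blocks whose endpoints come within $\omega/(8Bn)$ of every point of $[0,1]$. They contain a family to which Lemma 4 applies. Run through the $N^{O(1)}$ net values of $(\phi_l,b_l)$ on these blocks. For each value and each $i$, search for a net weight vector vanishing at $i$, and a net intercept in $[-B,B]$, whose sample residuals on these blocks are at most $\gamma/2$. Keep the first solution in each row. Stop when all rows have a solution and the resulting matrix is in $\mathcal W$.

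By Lemma 4, any output has the correct links. At the net value nearest the truth, every row has a solution. Every solution there satisfies (A.8), so it has the correct support by Step 5. The resulting matrix is then in $\mathcal W$, and the search stops. $\square$

**Proof of Theorem 3.2.** Let $\pi$ be the relabelling. Here $y_t=R(\rho(\tau_t))\alpha+\xi_t$. Let $f_i\in\mathbb R^T$ have entries $e_i^\top R(\rho(\tau_t))\alpha$, which are bounded by $1/(1-\bar\rho)$. Subadditivity of entropy and the Gaussian maximum entropy bound give the following bound on the conditional mutual information:

$$
\mathcal I:=I(\pi;y_1,\dots,y_T\mid\alpha)\le\frac12\sum_{i=1}^N\log\det(I_T+Ef_if_i^\top).
$$

Suppose that every $f_i$ always lies within Euclidean distance one of a fixed subspace of dimension at most $k$, where $k\ge1$. Hadamard's inequality, in an orthonormal basis adapted to that subspace, gives

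$$
\mathcal I\le\frac N2\Big[k\log\Big(1+\frac{T}{(1-\bar\rho)^2}\Big)+1\Big]\le CNk\log(T+1). \tag{A.9}
$$

For (i), use the polynomials in $\rho(\tau_t)$ of degree less than $k$. The distance is at most $\sqrt T\bar\rho^k/(1-\bar\rho)$, so we may take $k\le C\log(T+1)$.

For (ii), let $r=2d(L+1)$. Since $N\ge r^2$, we can take $W_0$ to be a union of directed cycles of lengths $r$ and $r+1$. It has reach $L$ by Proposition 4.1. On a cycle of length $r'$, the function $e_i^\top R(z)\alpha$ is a polynomial of degree less than $r'$ divided by $1-z^{r'}$. So we may take $k=2r+1$.

Next fix any set of at most $dN$ proposed links. A link of $W$ shares an endpoint with at most $4d$ links of $W$, including itself. So if $\theta N$ links of $W$ are proposed, $s=\lceil\theta N/(4d)\rceil$ of them have pairwise disjoint endpoints. There are at most $2^{dN}$ such matchings in $W_0$. As $2s\le N/2$, each is mapped into the proposed set with probability at most $(dN)^s/(N/2)^{2s}$. A guess independent of $\pi$ thus succeeds with probability at most

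$$
p_0=2^{dN}(4d/N)^s\le\exp\{-\theta N\log N/(5d)\}.
$$

Compare the true joint law with the law that has the same conditional marginals but makes the data and $\pi$ independent given $\alpha$. Their Kullback–Leibler divergence is $\mathcal I$. Data processing, applied to the success event, gives

$$
P(\text{success})\le\frac{\mathcal I+\log2}{\log(1/p_0)}.
$$

Both claims follow from (A.9). $\square$

**Proof of Corollary 3.3.** For the upper bound, take $K=\lfloor\min\{L/4,\sqrt{\log N}\}\rfloor$ in Theorem 3.1. For the lower bound, note that if $W_0$ has reach $L$, each relabelling in Theorem 3.2 gives a model satisfying Assumptions 1–5. Every $W\in\mathcal W$ has between $N$ and $dN$ links. Take $\theta=1/2$, and use part (i) if $L>\sqrt{\log N}$ and part (ii) otherwise. $\square$

**Proof of Proposition 2.1.** Keep $N+2$ periods with distinct $\rho_t$. Let $\mathbf M$ have columns $m_t$, and let $\Phi=\operatorname{diag}(\phi_t)$. The hypothesis makes $W$ invertible, so $\chi(z)=\det(I-zW)$ has degree $N$.

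The coordinates of $\chi(z)R(z)\alpha$ are polynomials of degree less than $N$. They are linearly independent, because $x^\top R(z)\alpha\equiv0$ forces $x^\top W^k\alpha=0$ for all $k$. The row space of $\mathbf M$ therefore consists of the vectors $(P(\rho_t)/\chi(\rho_t))_t$ with $\deg P<N$. Adjoining $\mathbf 1^\top$ gives those with $\deg P\le N$, a space of dimension $N+1$.

It follows that $V\mathbf M\Phi=\mathbf M-a\mathbf 1^\top$ has rank $N$. So $V$ is invertible, and the rows of $\mathbf M\Phi$ lie in the larger space. For $0\le k<N$, this gives $\phi_t\rho_t^k=P_k(\rho_t)$ with $\deg P_k\le N$. Each polynomial $zP_k-P_{k+1}$ has degree at most $N+1$ and has $N+2$ zeros, so it vanishes. Hence $P_{N-1}=z^{N-1}P_0$, which forces $\phi_t=\theta_0+\theta_1\rho_t$ for some scalars $\theta_0,\theta_1$.

Substitute $\rho_tm_t=W^{-1}(m_t-\alpha)$ into $m_t=\phi_tVm_t+a$. Since $\mathbf 1^\top$ and the rows of $\mathbf M$ are independent,

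$$
W=\theta_0VW+\theta_1V.
$$

Row sums give $\theta_0+\theta_1=1$. Then $1-\phi_t=\theta_1(1-\rho_t)$ gives $\theta_1>0$. Therefore

$$
V=\theta_1^{-1}\sum_{k\ge1}(-\theta_0/\theta_1)^{k-1}W^k\ \ \text{if }\theta_0<0,\qquad W=\theta_1\sum_{k\ge1}\theta_0^{k-1}V^k\ \ \text{if }\theta_0>0.
$$

The graph of a row-standardized matrix contains a cycle, so either series has positive trace. This contradicts the zero diagonals. Thus $\theta_0=0$, $V=W$ and $a=\alpha$. Finally, $Wm_t\ne0$ gives $\phi_t=\rho_t$ in every period. $\square$

**Proof of Proposition 4.1.** (i) Join points of $S$ whose grid positions are within $2L$ in the maximum norm, and take one resulting cluster. Its diameter is at most $4dL$. After reflecting the axes if necessary, there is room for $L$ steps rightward and upward from each of its points.

In the Rook graph, start at a rightmost point of the cluster and walk right. In the Queen graph, start at a point of the cluster with the largest coordinate sum and walk diagonally up and right. Every other point of the cluster is at graph distance greater than $k$ from $j_k$. Points of $S$ outside the cluster are at distance greater than $2L-k\ge k$.

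(ii) Consider the union of all paths of length at most $L$ starting in $S$. Its components have diameter at most $4dL$. A component containing a cycle would contain one of length at most $8dL+1$, so all components are trees. Root one at a point of $S$, and let $j_0$ be a deepest point of $S$ in it. Since all degrees are at least two, we can walk $L$ steps away from the root starting at $j_0$. Any path of length at most $k$ from $S$ to $j_k$ lies in this tree and passes through $j_0$. This gives (4).

(iii) On a cycle meeting $S$, some $j_0\in S$ is followed by $L$ units outside $S$. Take these as $j_1,\dots,j_L$. $\square$
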